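# Undoing the Revelation Principle without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of converting a truthful mechanism into one in which bidders pay their own bids. The textbook conversion requires the distribution of the bidders' values. We show that when an auction is repeated, no such knowledge is needed, even for bidders with arbitrary multi-dimensional preferences.

Given any truthful mechanism for $n$ agents in a downward-closed environment, we construct a winner-pays-bid mechanism for a batch of $\tilde O(n/\epsilon^3)$ auctions. For every product distribution it has a unique stage-invariant equilibrium. This equilibrium reproduces the truthful mechanism's allocation, welfare, and revenue up to a $1-\epsilon$ factor. For all-pay mechanisms, $\tilde O(n/\epsilon^2)$ auctions suffice. The batch sizes are polylogarithmic in the range of values and independent of the number of items, outcomes, and types. Both are optimal up to logarithmic factors among mechanisms in which a bidder needs to know only her own prospects.

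## 1 Introduction

This paper gives a general reduction from non-truthful to truthful mechanism design for markets in which the same auction is run many times. Theory supplies good truthful mechanisms for many allocation problems. Markets such as Internet advertising, however, often require that a winner pay her own bid. We show that in a repeated market this requirement costs almost nothing, even if the principal does not know how values are distributed.

The revelation principle (Myerson, 1981) converts any equilibrium into a truthful mechanism. To go in the other direction, a principal who knows the distribution can compute what each type pays on average, ask her to bid accordingly, and decode bids back into types. Hartline and Taggart (2017) call the result the *un-revelation mechanism*. They set it aside because the decoding needs detailed knowledge of the distribution and is sensitive to errors. It also comes with no guarantee about equilibria other than the intended one.

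Their alternative is to batch $T$ iterations of the auction and replace each bid by its rank among the bids from the same population. This loses an $O(\sqrt[3]{n/T})$ fraction of the optimal welfare or revenue. Ranking requires single-dimensional agents, and their mechanism must be supplied with order statistics of the value distributions.

We show that batching suffices to undo the revelation principle itself. Our mechanisms have three features. They apply to every truthful mechanism in every downward-closed environment, including combinatorial auctions with complements. They have no parameters to estimate. Finally, their equilibrium is unique, and in it the truthful mechanism is run on exactly the true valuations.

The main idea is to let each bidder do her own decoding. She states her valuation and forecasts her utility and payment in the truthful mechanism. These statements determine her bid. The principal checks the forecasts by replaying her against the competitors in the other auctions of the batch, and refuses to serve her if the check fails. With a finite batch the check is noisy. We calibrate it so that honest statements are nevertheless exactly optimal.

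### 1.1 Motivating Example: Combinatorial Auctions

Suppose that $m$ items are sold in each auction and that bidders have arbitrary values for bundles. A winner-pays-bid mechanism collects a bid for each bundle and charges each bidder her bid for the bundle she receives.

The standard mechanisms of this kind are inefficient. For one item, the worst equilibria of the first-price auction obtain a $1-1/e^2$ fraction of the optimal welfare (Jin and Lu, 2023). For single-minded bidders, maximizing the sum of the bids can lose a factor of $m$, and greedy allocation a factor of $\sqrt m$ (Lucier and Borodin, 2010). Smoothness arguments cannot prove a bound of better order than $\sqrt m$ (Dütting and Kesselheim, 2015). Ranking restores efficiency when each population wants one publicly known bundle, but general valuations have no natural order.

Apply our reduction to the Vickrey-Clarke-Groves (VCG) mechanism. Let $V$, $P$, and $U=V-P$ be the expected value, payment, and utility of a bidder with valuation $v$ in a slight perturbation of VCG. In the unique equilibrium she bids
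$$b=\frac{P+\frac{\eta}{1+\eta}U}{V}\cdot v$$
for a small parameter $\eta$. Thus she shades all her values by a common factor, just enough to cover her VCG payment on average and a small fee. The welfare is at least $1-\epsilon$ times the optimum on every valuation profile, and the batch size does not depend on $m$.

### 1.2 Approach and Results

Suppose that each nonzero valuation has its largest value in $[1,H]$. Theorems 2 and 11 give the following bounds on the batch size needed to reproduce a truthful mechanism with error $\epsilon$.

| Format | Sufficient | Necessary |
|---|---|---|
| Winner-pays-bid | $O\big(n\epsilon^{-3}\log^3(nH/\epsilon)\big)$ | $\Omega\big(n\epsilon^{-3}/\log(1/\epsilon)\big)$ |
| All-pay | $O\big(n\epsilon^{-2}\log^3(nH/\epsilon)\big)$ | $\Omega\big(n\epsilon^{-2}/\log(1/\epsilon)\big)$ |

The lower bounds hold for VCG with $H=4$ and allow arbitrary messages. They apply to individually rational equilibria in which a bidder's behavior depends on the prior only through her own prospects in the truthful mechanism. In particular, the two formats need different amounts of data.

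The difficulty in the upper bounds is exactness. A natural audit accepts a bid if it covers the bidder's average payment in the replays, up to a tolerance. A bidder will exploit the tolerance, and she will distort her valuation to make the replays less noisy. Small gains can lead to large distortions, and an arbitrary truthful mechanism promises nothing on distorted inputs.

We remove these incentives in two steps. First, we build tests whose probability of passing depends on the replays only through their true mean. Second, we sell the last $O(\epsilon)$ of the probability of service for a convex fee. The tests are tuned to be tangent to this fee schedule. Every message that has a non-negligible chance of passing then amounts to buying some probability of entering the truthful mechanism, at no less than the listed fee. Once inside, the bidder prefers to tell the truth.

A message in our mechanisms contains more than the bid. With finite type spaces the bid alone suffices, at the same batch size (Theorem 15). In two respects our model is narrower than that of Hartline and Taggart (2017): we need downward closure and the bound $H$. Our lower bounds concern reproducing an allocation rule, and make no claim about approximating welfare alone.

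### 1.3 Related Work

The batched model, the equilibrium concept, and the use of other auctions as run-time samples are due to Hartline and Taggart (2017). Hartline and Taggart (2019) prove that polynomially many bid samples suffice to parameterize and run their single-dimensional mechanisms, building on the inference method of Chawla et al. (2014). Hartline (2026) surveys the analysis of winner-pays-bid auctions without data.

The closest other work is on the dashboard mechanisms of Hartline et al. (2019). These also reproduce a given allocation rule with winner-pays-bid or all-pay payments. Their agents are long-lived, and an error in one stage's payment is charged to the same agent later. Following the dashboard is an approximate equilibrium, and there may be others. Our bidders appear once, and our equilibrium is exact and unique. With a known prior, Deb and Pai (2017) implement auctions in restricted formats, and Whitmeyer (2026) obtains unique truthful equilibria using unrestricted transfers.

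Several of our ingredients have precedents.

- Hoy et al. (2013) study first-price auctions in which a bidder submits a valuation and a utility target.
- Statistical review of an agent's behavior goes back to Radner (1981). Jackson and Sonnenschein (2007) and Gorokh et al. (2017) link repeated decisions through quotas and artificial currency.
- Dughmi et al. (2017) turn samples into coin flips to obtain exact incentives. Our tests begin with the same step.
- Making truthfulness strict with a rare random offer is standard (Becker et al., 1964; Abreu and Matsushima, 1992; Escudé and Sinander, 2020).

A different way to dispense with the prior is to ask bidders to describe one another (Caillaud and Robert, 2005; Azar et al., 2012). Our bidders forecast just two numbers about themselves. Our lower bounds do not cover mechanisms that rely on bidders' knowledge of the whole prior.

## 2 Preliminaries

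The *stage environment* has $n$ agents. Agent $i$ receives an outcome from a finite set $O_i$ or the null outcome $\emptyset$. The set of feasible allocations is *downward closed*: replacing any agent's outcome by $\emptyset$ preserves feasibility. Each outcome in $O_i$ occurs in some feasible allocation, so it can be given to agent $i$ alone.

A valuation $v$ assigns a nonnegative value to each of the agent's outcomes, with $v(\emptyset)=0$. Write $\|v\|=\max_o v(o)$. The type space $\mathcal V_i$ contains the zero valuation, and its other members satisfy $1\le\|v\|\le H$. It is otherwise an arbitrary Borel set, and individual outcomes may have arbitrarily small values. Utility is value minus payment.

A *truthful mechanism* $M$ maps declared valuations $(w_1,\dots,w_n)$ to a random feasible allocation $(x_1,\dots,x_n)$ and payments with $0\le p_i\le w_i(x_i)$. Declaring the true valuation maximizes expected utility whatever the others declare. If the payment bounds hold only in expectation, they can be enforced by charging in proportion to the realized declared value.

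The *batched environment* consists of $T$ stages. Each stage has one bidder from each of $n$ populations. The $nT$ valuations are independent, and those in population $i$ have distribution $F_i$ on $\mathcal V_i$. Let $F=F_1\times\dots\times F_n$.

All bidders send messages simultaneously, and the mechanism chooses a feasible allocation for each stage. A bidder's message determines her *bid*. In a *winner-pays-bid* mechanism the bid is a nonnegative function $b$ on her outcomes with $b(\emptyset)=0$, and she pays $b(o)$ on receiving $o$. In an *all-pay* mechanism the bid is a nonnegative number, which she always pays.

Following Hartline and Taggart (2017), we study *stage-invariant* Bayes-Nash equilibria. All bidders in a population use the same, possibly mixed, strategy, and every type best responds. We call these simply equilibria.

**Definition 1.** An equilibrium is *$\epsilon$-faithful* to $M$ if the following hold in every stage.

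1. For every valuation profile $\mathbf v$ of that stage, agent $i$, and outcome $o$ with $v_i(o)>0$,
$$\Pr[i\text{ receives }o\mid \mathbf v]\ \ge\ (1-\epsilon)\Pr[M(\mathbf v)\text{ gives }o\text{ to }i].$$
2. Each type's expected payment is at least $1-\epsilon$ times her expected payment in $M$.

An $\epsilon$-faithful equilibrium retains a $1-\epsilon$ fraction of both the welfare and the revenue of $M$.

## 3 Forecast-Auditing Mechanisms

This section defines our mechanisms and proves the main theorem.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $M$ be truthful, $\epsilon\in(0,1)$, and $\Lambda=\ln(12nH/\epsilon)$. There is a winner-pays-bid mechanism for every $T\ge Cn\Lambda^3/\epsilon^3$, and an all-pay mechanism for every $T\ge Cn\Lambda^3/\epsilon^2$, such that for every product distribution $F$:*

1. *the mechanism has exactly one equilibrium;*
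2. *this equilibrium is $\epsilon$-faithful to $M$, and every bidder declares her true valuation; and*
3. *every type has nonnegative expected utility, and in the winner-pays-bid mechanism no bid exceeds the corresponding value.*

The mechanisms use $M$ as a black box, with $O(T)$ calls per bidder. Throughout this section we fix
$$\theta=\frac{\epsilon}{6n},\qquad \eta=\frac{\epsilon}{2\Lambda},\qquad \kappa=\frac1\Lambda,\qquad \zeta=\frac{\theta\eta}{12}.$$
Note that $\Lambda=\ln(2H/\theta)>2$, that $\eta<\kappa<1/2$, and that $\ln(1/\zeta)\le3\Lambda$.

### 3.1 The Stage Mechanism

We first perturb $M$ so that truthfulness is strict and every nonzero type has something to lose from failing an audit. For each valuation, fix a *favorite* outcome of maximum value.

**Definition 3.** The *stage mechanism* $M'$ runs $M$ with probability $1-\epsilon/2$. Otherwise it selects an agent $i$ and one of the following branches, each pair having probability $\theta$. All other agents receive and pay nothing.

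- *Gift.* Agent $i$ receives her declared favorite for free.
- *Offer.* An outcome $o\in O_i$ and a price in $[0,H]$ are drawn uniformly. Agent $i$ buys $o$ at this price if $w_i(o)$ is at least the price.
- *Reserve.* Agent $i$ receives and pays nothing. The all-pay mechanism will make use of this branch.

Fix an agent and any distribution $D$ of the other agents' declarations. Let $(x,p)$ be her outcome and payment in $M'$ when she declares $w$. Define
$$V(w)=\mathbb E[w(x)],\qquad P(w)=\mathbb E[p],\qquad U(v,w)=\mathbb E[v(x)]-P(w),$$
and write $U(w)=U(w,w)=V(w)-P(w)$.

**Lemma 4.** *For every $D$ and every $v\ne0$, we have $\theta\|v\|\le U(v)\le H$ and $0\le P(v)\le H$. Moreover, $U(v,w)<U(v)$ for every $w\ne v$.*

*Proof.* Every branch is truthful and charges between zero and the declared value of the outcome. The gift contributes $\theta\|v\|$ to $U(v)$. If $w(o)\ne v(o)$, then with positive probability the agent is offered $o$ at a price strictly between these two numbers. In that event she strictly loses by declaring $w$. ∎

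### 3.2 Fees and Calibrated Tests

Suppose that a bidder values a prize at $y>0$ and can buy any probability $\pi$ of receiving it. For $\gamma\in\{\eta,\kappa\}$, we use the following fee $f_\gamma$. It induces the demand $q_\gamma$ and the net gain $G_\gamma$:
$$f_\gamma(\pi)=\frac{2H\gamma}{1+\gamma}\,\pi^{1+1/\gamma},\qquad q_\gamma(y)=\Big(\frac{y}{2H}\Big)^{\gamma},\qquad G_\gamma(y)=\frac{y\,q_\gamma(y)}{1+\gamma}.$$
Indeed, $f_\gamma$ is strictly convex and $f_\gamma'(q_\gamma(y))=y$. Hence, for all $\pi\ge0$,
$$\pi y-f_\gamma(\pi)\le G_\gamma(y),\quad\text{with equality if and only if }\pi=q_\gamma(y).\tag{1}$$
Direct substitution gives, for $\psi\ge0$,
$$f_\gamma\big(\psi\, q_\gamma(y)\big)=\gamma\,G_\gamma(y)\,\psi^{1+1/\gamma}.\tag{2}$$
For $v\neq0$, Lemma 4 gives $q_\eta(U(v))\ge e^{-\eta\Lambda}=e^{-\epsilon/2}$. Similarly, $q_\kappa(\|v\|)\ge1/e$. Therefore
$$q_\eta(U(v))>1-\frac\epsilon2,\qquad G_\eta(U(v))>\zeta\|v\|,\qquad G_\kappa(\|v\|)\ge\frac{2\|v\|}{3e}>\zeta\|v\|.\tag{3}$$

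The audits are built from tests that compare the mean of a random variable $Z$ with a target $z^*$. A *lower test* checks that the mean is not too small, and its *slack* is $s=\mathbb E[Z]-z^*$. An *upper test* checks that the mean is not too large, and its slack is $s=z^*-\mathbb E[Z]$.

**Lemma 5.** *Fix a range $B\ge2$, a width $\omega\in(0,1]$, and an exponent $a\in[4\zeta,1]$. There are a lower test and an upper test that take a target $z^*\in[0,2]$ and $K=O(B\omega^{-2}\ln(1/\zeta))$ independent samples of $Z\in[0,B]$. Each has the following properties.*

1. *It passes with probability exactly $2^{-a}\psi(s)$. The function $\psi$ is positive, continuous, and strictly increasing, and $\psi(0)=1$. It depends on neither the target nor the distribution of $Z$.*
2. *Either $\psi(s)\le\zeta$ or $\psi(s)^{1/a}\le1+s/\omega$.*

The first property makes the higher moments of $Z$ irrelevant. The second bounds what slack can buy, and it is tight at $s=0$. The proof is in Appendix A.

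Both of our mechanisms use the same messages. A bidder may *abstain*, in which case she declares the zero valuation and receives and pays nothing. Otherwise she sends a triple
$$(w,\hat U,\hat P)\quad\text{with}\quad w\in\mathcal V_i\setminus\{0\},\quad \hat U\in[\theta\|w\|,H],\quad \hat P\in[0,H].$$
The *honest message* against $D$ is $(v,U(v),P(v))$ for a type $v\ne0$, and abstention for the zero type. By Lemma 4 it is always available.

A *replay* of a bidder runs $M'$, with fresh randomness, on her declaration together with the other populations' declarations from another stage. It records her outcome and payment $(x,p)$ but allocates nothing. Each bidder takes two tests, each on $K$ replays. A bidder in stage $t$ is replayed in stages $t+1,\dots,t+2K$ modulo $T$, which requires $T\ge2K+1$.

Suppose the other bidders follow any stage-invariant strategies, and let $D$ be the resulting distribution of her opponents' declarations. Then her replays and the run of $M'$ in her own stage are independent and identically distributed. This is the only fact about the other bidders that we use.

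### 3.3 The Winner-Pays-Bid Mechanism

**Definition 6.** In the *winner-pays-bid auditing mechanism*, the message $(w,\hat U,\hat P)$ determines the bid
$$b=\Big(1-\frac{S}{\hat V}\Big)w,\qquad\text{where }\hat V=\hat U+\hat P\text{ and }S=\frac{\hat U}{1+\eta}.$$
Each stage proceeds as follows.

1. Run $M'$ on the declarations to obtain tentative outcomes.
2. Give each participating bidder two tests, with $B=2/\theta$ and $a=\omega=\eta/3$. The first is a lower test of $(w(x)-p)/S$ with target $1+\eta$. The second is an upper test of $w(x)/\hat V$ with target $1$.
3. If she passes both, *admit* her with probability $2^{2\eta/3}q_\eta(\hat U)$.
4. Admitted bidders receive their tentative outcomes and pay their bids for them. The others receive $\emptyset$.

Both test variables lie in $[0,B]$ because $\hat U\ge\theta\|w\|$. The probability in step 3 is at most one because $q_\eta(\hat U)\le2^{-\eta}$. The allocation is feasible by downward closure.

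**Lemma 7.** *Against any stage-invariant strategies, the honest message is the unique best response. With it, a type $v\ne0$ is admitted with probability $q_\eta(U(v))$ and pays more than $q_\eta(U(v))P(v)$ in expectation.*

*Proof.* Fix a message $(w,\hat U,\hat P)$. The slacks of its two tests satisfy
$$U(w)=S(1+\eta+s_1),\qquad V(w)=\hat V(1-s_2).$$
Let $\psi_1$ and $\psi_2$ be the corresponding values from Lemma 5. The bidder is admitted with probability $\pi=q_\eta(\hat U)\psi_1\psi_2>0$, independently of her tentative outcome. If admitted, she pays in expectation
$$V(w)-S(1-s_2)=P(w)+S(\eta+s_1+s_2).$$
The utility of type $v$ is therefore
$$\pi\,U(v,w)-\pi S(\eta+s_1+s_2).\tag{4}$$

Let $v\ne0$. The honest message has $s_1=s_2=0$. It thus has the stated admission probability and payment, and its utility is $G_\eta(U(v))$.

If a message has $\psi_1\le\zeta$ or $\psi_2\le\zeta$, then $\pi\le\zeta$. Its utility is at most $\zeta\|v\|$, which is strictly less than $G_\eta(U(v))$ by (3).

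Otherwise, Lemma 5 gives $\psi_j^{3/\eta}\le1+3s_j/\eta$ for $j=1,2$. By the inequality of arithmetic and geometric means,
$$(\psi_1\psi_2)^{1/\eta}\le\Big[\Big(1+\frac{3s_1}\eta\Big)\Big(1+\frac{3s_2}\eta\Big)\cdot1\Big]^{1/3}\le1+\frac{s_1+s_2}{\eta},$$
with equality only if $s_1=s_2=0$. Since $G_\eta(\hat U)=Sq_\eta(\hat U)$, equation (2) gives
$$f_\eta(\pi)=\pi\eta S(\psi_1\psi_2)^{1/\eta}\le\pi S(\eta+s_1+s_2).$$
Thus (4) is at most
$$\pi U(v,w)-f_\eta(\pi)\ \le\ \pi U(v)-f_\eta(\pi)\ \le\ G_\eta(U(v)),$$
by Lemma 4 and (1). Equality throughout requires $w=v$ and $s_1=s_2=0$, which describes the honest message.

Finally, every message other than abstention has positive expected payment, since $\pi>0$, $S<\hat V$, and $V(w)>0$. So the zero type strictly prefers to abstain. ∎

### 3.4 The All-Pay Mechanism

An all-pay bid is known in advance, so only the forecast $\hat P$ needs an audit. The hardest bidders to audit are those who rarely win. For them the threat of exclusion is weak, and we supplement it with a bonus awarded in the reserve branch. Faithfulness does not depend on the bonus, so its probability may react much more steeply to the audit. This saves a factor of $1/\epsilon$ in the batch size.

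**Definition 8.** In the *all-pay auditing mechanism*, the message $(w,\hat U,\hat P)$ determines
$$\hat q=q_\eta(\hat U),\qquad c_1=\eta\,G_\eta(\hat U),\qquad c_2=\theta\kappa\,G_\kappa(\|w\|),$$
and the bid $b=\hat q\hat P+c_1+c_2$. Let
$$\omega=\frac{\eta}{1+\eta},\qquad S=\hat P+\frac{c_1+c_2}{\omega\hat q}.$$
Each stage proceeds as follows.

1. Collect the bids, and run $M'$ on the declarations to obtain tentative outcomes.
2. Give each participating bidder two upper tests of $p/S$, with target $\hat P/S$, range $B=13n$, and width $\omega$. Their exponents are $a_1=\eta/(1+\eta)$ and $a_2=\kappa/(1+\kappa)$.
3. If she passes the first test, *admit* her with probability $2^{a_1}\hat q$. Admitted bidders receive their tentative outcomes.
4. If $M'$ selected her reserve branch and she passes the second test, give her her declared favorite with probability $2^{a_2}q_\kappa(\|w\|)$.

The probabilities in steps 3 and 4 are at most one because $a_1\le\eta$ and $a_2\le\kappa$. The range is valid because, by (3),
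$$S\ge\frac{c_2}{\eta}\ge\theta\cdot\frac2\epsilon\cdot\frac{2\|w\|}{3e}\ge\frac{\|w\|}{13n}.$$

**Lemma 9.** *The conclusions of Lemma 7 hold for the all-pay auditing mechanism.*

*Proof.* Every message other than abstention has a positive bid, so the zero type abstains. Let $v\ne0$ and fix a message $(w,\hat U,\hat P)$.

Both tests have slack $s=(\hat P-P(w))/S$. Let $\psi_1$ and $\psi_2$ be their values from Lemma 5, and set $\pi_1=\hat q\psi_1$ and $\pi_2=q_\kappa(\|w\|)\psi_2$. If $o$ is the favorite of $w$, the bidder's utility is
$$\pi_1\big(U(v,w)+P(w)\big)+\theta\pi_2\,v(o)-b.\tag{5}$$
The honest message has $s=0$. It thus has the stated admission probability and payment, and its utility is
$$G^*=G_\eta(U(v))+\theta G_\kappa(\|v\|)>0.$$

Suppose first that $\psi_1\le\zeta$. Then $s<0$, so $\pi_2\le q_\kappa(\|w\|)$. Also $b\ge c_2=\theta f_\kappa(q_\kappa(\|w\|))$. By (1), the utility (5) is at most $\zeta\|v\|+\theta G_\kappa(\|v\|)$. By (3), this is less than $G^*$.

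Now suppose that $\psi_1>\zeta$. Since $a_1=\omega$, Lemma 5 gives $1+s/\omega>0$ and
$$\psi_1\le(1+s/\omega)^\omega\le1+s.$$
Monotonicity of the test gives $\psi_1s\ge s$. Therefore
$$\begin{aligned}
b-\pi_1P(w)&=\hat q\big[(1-\psi_1)\hat P+\psi_1sS\big]+c_1+c_2\\
&\ge\hat q\big[-s\hat P+sS\big]+c_1+c_2\\
&=(c_1+c_2)(1+s/\omega).
\end{aligned}$$
By (2) and Lemma 5, $f_\eta(\pi_1)=c_1\psi_1^{1/a_1}\le c_1(1+s/\omega)$. So (5) is at most
$$\big[\pi_1U(v,w)-f_\eta(\pi_1)\big]+\big[\theta\pi_2\|v\|-c_2(1+s/\omega)\big].$$

By Lemma 4 and (1), the first bracket is at most $G_\eta(U(v))$. Equality requires $w=v$ and $\pi_1=q_\eta(U(v))$.

If $\psi_2\le\zeta$, the second bracket is at most $\theta\zeta\|v\|<\theta G_\kappa(\|v\|)$. Otherwise $\theta f_\kappa(\pi_2)=c_2\psi_2^{1/a_2}\le c_2(1+s/\omega)$. The second bracket is then at most $\theta G_\kappa(\|v\|)$ by (1), and equality requires $\pi_2=q_\kappa(\|v\|)$.

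A message that attains $G^*$ thus has $w=v$ and $\psi_2=1$. The latter gives $s=0$, so $\hat P=P(v)$ and $\psi_1=1$. Then $\hat q=q_\eta(U(v))$, so $\hat U=U(v)$. The message is honest. ∎

### 3.5 Equilibrium Analysis

*Proof of Theorem 2.* The winner-pays-bid mechanism uses $K=O(\theta^{-1}\eta^{-2}\Lambda)=O(n\Lambda^3/\epsilon^3)$ replays per test. The all-pay mechanism uses $K=O(n\eta^{-2}\Lambda)=O(n\Lambda^3/\epsilon^2)$. So $T\ge2K+1$ for a large enough constant $C$.

By Lemmas 7 and 9, every bidder declares her true valuation in any equilibrium. Population $i$ therefore faces $D=F_{-i}$, which determines its forecasts. Conversely, if every population $i$ sends the honest messages against $F_{-i}$, then it does face $F_{-i}$, and these messages are best responses. Hence there is exactly one equilibrium.

Fix a stage and its valuation profile $\mathbf v$. With probability $1-\epsilon/2$, the tentative outcomes are those of $M(\mathbf v)$. Independently, each bidder with $v_i\ne0$ is admitted with probability $q_\eta(U(v_i))>1-\epsilon/2$. This gives the first condition of Definition 1. The second follows from the payment bounds in the lemmas, since $P(v_i)$ is at least $1-\epsilon/2$ times the expected payment in $M$.

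Utilities are nonnegative because bidders can abstain. Each winner-pays-bid bid is a fraction of the true valuation. ∎

The argument also shows that two rounds of simultaneous best responses reach the equilibrium from any stage-invariant profile. The first round makes the declarations true, and the second makes the forecasts correct.

## 4 Lower Bounds

This section shows that both batch sizes in Theorem 2 are nearly optimal. We first say what a bidder may be required to know.

**Definition 10.** A family of equilibria, one for each product distribution $F$, is *local* if the (mixed) message of each type depends on $F$ only through the joint distribution of her own outcome and payment in $M$ under truthful play.

The equilibria of Theorem 2 are local. So is the bidding rule of the textbook un-revelation mechanism.

We call an all-pay equilibrium *individually rational* if every type has nonnegative expected utility. We call a winner-pays-bid equilibrium individually rational if no type bids above her value on any outcome. Without the latter condition, a mechanism could collect arbitrary payments through an enormous bid on a rarely assigned outcome.

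**Theorem 11.** *There are constants $c,\epsilon_0>0$ such that, for all $n\ge1$ and $\epsilon\le\epsilon_0$, some environment with $n+1$ agents, finite type spaces, and $H=4$ has the following property. Suppose a mechanism for $T$ stages, with any message spaces, has a local family of individually rational equilibria that are $\epsilon$-faithful to VCG. Then*
$$T\ge\frac{cn}{\epsilon^3\ln(1/\epsilon)}\ \text{ if it is winner-pays-bid},\qquad T\ge\frac{cn}{\epsilon^2\ln(1/\epsilon)}\ \text{ if it is all-pay}.$$

The proof follows one bidder along a chain of about $1/\epsilon$ distributions on which her prices gradually fall. Faithfulness forces her utility to double along the chain. If the batch is too small to distinguish neighboring distributions, she can imitate her own behavior under the next one, and her utility cannot grow this quickly.

To treat both formats at once, let $\delta=\epsilon$ for winner-pays-bid and $\delta=1/80$ for all-pay. Suppose for contradiction that
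$$T<\frac{cn}{\delta\epsilon^2\ln(1/\epsilon)}.\tag{6}$$

### 4.1 The Environment

There are $n$ *buyers* and one *incumbent*. A buyer's outcomes are $L=\lceil2n/\epsilon^4\rceil$ *labels*. The incumbent's outcomes are "all" and the pairs $(j,\ell)$ of a buyer and a label. At most one buyer can be served. If buyer $j$ receives $\ell$, the incumbent must receive $(j,\ell)$ or $\emptyset$.

Each buyer values one uniformly random label and no other. Her value for it is uniform on $\{1,2-\epsilon,2+\epsilon\}$.

The incumbent values "all" at $4$ and $(j,\ell)$ at $4-\tau_{j\ell}$. To generate the costs $\tau$, draw a uniformly random buyer $J$ and set $\tau_{j\ell}=4$ for $j\neq J$. Then, independently for each $\ell$, set $\tau_{J\ell}=1/2$ with probability $\rho_{J\ell}$ and $\tau_{J\ell}=2$ otherwise. The distribution $F$ is specified by the parameters $\rho_{j\ell}$.

VCG serves buyer $J$ her label $\ell$, at price $\tau_{J\ell}$, if her value exceeds this price. Otherwise it gives the incumbent "all". By locality, the message of a buyer $j$ with label $\ell$ depends on the parameters only through $\rho_{j\ell}$. The incumbent's message, given her valuation, does not depend on them.

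Let $N=\lfloor1/(160\epsilon)\rfloor$ and $\Delta=39\delta/N$. Define $\rho_k=\delta+k\Delta$ for $k=0,\dots,N$, so that $\rho_N=40\delta\le1/2$. Draw the parameters independently, each equal to $\rho_0$ with probability $1/2$ and to each other $\rho_k$ with probability $1/(2N)$. Incentive constraints hold for every choice of parameters, so we may average them.

Fix a stage. Say that a buyer is *wrongly served* if the mechanism serves her and VCG does not. By faithfulness, with probability at least $1-\epsilon$ the mechanism serves VCG's buyer or, if there is none, gives the incumbent "all". At most one buyer is ever served, so the buyers' probabilities of being wrongly served sum to at most $\epsilon$. We can therefore fix a buyer $i$ and label $\ell$ with
$$\Pr[i\text{ is wrongly served}\mid i\text{ has label }\ell]\le\epsilon/n.$$
Let $\beta_k^\pm$ be $n$ times this probability, further conditioned on her value being $2\pm\epsilon$ and on $\rho_{i\ell}=\rho_k$. Then
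$$\beta_0^-\le6\epsilon,\qquad \beta_0^+\le6\epsilon,\qquad\sum_{k=1}^N\beta_k^+\le6\epsilon N.\tag{7}$$

### 4.2 Utility along the Chain

From now on we consider this buyer and label. A subscript $k$ means that we condition on $\rho_{i\ell}=\rho_k$ and average over the other parameters. When she sends message $\mu$, let
$$Y_k(\mu)=\Pr\nolimits_k[\text{she does not receive }\ell\mid J=i],\qquad W_k(\mu)=n\Pr\nolimits_k[\text{she receives }\ell\text{ and }J\ne i].$$
Then $X_k(\mu)=1-Y_k(\mu)+W_k(\mu)$ is $n$ times her probability of receiving $\ell$.

We scale utilities by $n$ as well. The only messages we consider are equilibrium messages of types with label $\ell$. In the winner-pays-bid format these bid zero on all other labels. Writing $b(\mu)$ for the bid on $\ell$, or for the all-pay bid, the scaled utility of value $v$ is
$$(v-b(\mu))X_k(\mu)\quad\text{or}\quad vX_k(\mu)-nb(\mu),$$
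respectively. Let $\sigma_k$ and $u_k$ be the equilibrium message distribution and scaled utility of value $2+\epsilon$.

**Lemma 12.** $u_0\le17\delta$ *and* $u_N\ge36\delta$.

*Proof.* At $k=0$, value $2-\epsilon$ has $\mathbb E[X_0]\le\rho_0+\beta_0^-$, so her utility is at most $2\delta+12\epsilon$. By imitating $\sigma_0$ she would obtain at least $u_0-2\epsilon(1+\beta_0^+)\ge u_0-3\epsilon$. Hence $u_0\le2\delta+15\epsilon\le17\delta$.

At $k=N$, value $1$ has nonnegative utility and, by faithfulness, $\mathbb E[X_N]\ge(1-\epsilon)\rho_N$. By imitating her, value $2+\epsilon$ obtains at least $(1+\epsilon)(1-\epsilon)\cdot40\delta\ge36\delta$. ∎

**Lemma 13.** *If $c$ and $\epsilon_0$ are small enough, then (6) implies $\mathbb E_{\mu\sim\sigma_k}[Y_{k-1}(\mu)]\le6\epsilon$ for $k=1,\dots,N$.*

Faithfulness gives the bound $\epsilon$ with $Y_k$ in place of $Y_{k-1}$. Appendix B transfers this bound to the neighboring distribution by a change of measure.

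### 4.3 Proof of Theorem 11

Let $\alpha_k=\mathbb E_{\mu\sim\sigma_k}[Y_{k-1}(\mu)+W_k(\mu)]$. Lemma 13 gives $\alpha_k\le6\epsilon+\beta_k^+$. By (7),
$$\sum_{k=1}^N\alpha_k\le12\epsilon N\le\frac3{40}.$$

In the winner-pays-bid format, $\sigma_k$-almost every $\mu$ is a best response at $k$. It therefore satisfies $(2+\epsilon-b(\mu))X_k(\mu)=u_k$, and also $b(\mu)\le2+\epsilon$. Since $X_k(\mu)\le1+W_k(\mu)$, sending this message at $k-1$ shows that
$$u_{k-1}\ge u_k\,\frac{1-Y_{k-1}(\mu)}{1+W_k(\mu)}\ge u_k\big(1-Y_{k-1}(\mu)-W_k(\mu)\big).$$
Taking expectations gives $u_{k-1}\ge(1-\alpha_k)u_k$. Hence $u_0\ge\frac{37}{40}u_N>17\delta$.

In the all-pay format, playing $\sigma_k$ at $k-1$ leaves the expected payment unchanged. It lowers the expectation of $X$ by at most $\alpha_k$. Thus $u_{k-1}\ge u_k-3\alpha_k$, and
$$u_0\ge u_N-\frac9{40}\ge36\delta-18\delta>17\delta.$$

Both cases contradict Lemma 12. ∎

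## 5 Implications for Welfare, Revenue, and Bid Formats

Taking $M$ to be VCG in Theorem 2 and solving for $\epsilon$ gives the following.

**Corollary 14.** *Every downward-closed environment, including every combinatorial auction, has a winner-pays-bid mechanism for $T$ stages whose equilibrium, for every $F$, obtains a*
$$1-O\big(\sqrt[3]{n/T}\,\ln(2HT)\big)$$
*fraction of the optimal welfare. For all-pay mechanisms the fraction is $1-O\big(\sqrt{n/T}\,\ln^{3/2}(2HT)\big)$.*

Other guarantees transfer in the same way. A truthful approximation mechanism for welfare, or a prior-independent truthful mechanism for revenue, keeps its ratio up to a factor of $1-\epsilon$.

Redesign from data requires no inference step, because equilibrium declarations are exact samples from $F$. The principal can feed the declarations from earlier batches to any procedure that learns a truthful mechanism from value samples, such as that of Devanur et al. (2016). She can then apply Theorem 2 to its output. Each bidder appears only once, so this use of her message does not affect her incentives.

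Finally, some models identify a bidder's message with her bid. Our upper bounds hold in these models too, when there are finitely many types.

**Theorem 15.** *If the type spaces are finite, then for the batch sizes of Theorem 2 there are winner-pays-bid and all-pay mechanisms in which a bidder submits only her bid. For every $F$, an equilibrium exists, and every equilibrium is $\epsilon$-faithful to $M$.*

The proof, in Appendix C, restricts the forecasts to a fine net on which distinct messages have distinct bids. The batch size is unaffected, although the bids may need high precision.

## A Proof of Lemma 5

The test turns each sample into a coin flip and compares the number of heads with a threshold. We choose the coins' bias so that zero slack falls at a point where a power of the binomial tail has a supporting line.

Let $\chi=1$ for the lower test and $\chi=-1$ for the upper test, so that $s=\chi(\mathbb E[Z]-z^*)$. Set
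$$\nu=\frac1{2B},\qquad A=\frac{\omega\nu}4,\qquad d=\frac A8,\qquad K=\Big\lceil\frac{6\nu}{d^2}\ln\frac4\zeta\Big\rceil=O\Big(\frac B{\omega^2}\ln\frac1\zeta\Big).$$
For $y$ with $\nu+\chi y\in[0,1]$, define
$$\Phi(y)=\Pr\big[\chi\cdot\big(\mathrm{Bin}(K,\nu+\chi y)-K\nu\big)\ge0\big].$$
This function is continuous and strictly increasing. At $y=\pm d$, the Chernoff bound shows that the binomial deviates from its mean by $Kd$ or more with probability at most $2\exp(-Kd^2/(6\nu))\le\zeta/2$. Hence $\Phi(-d)\le\zeta/2$ and $\Phi(d)\ge1-\zeta$.

Let $y_0$ maximize $A\,\Phi(y)^{1/a}-y$ over the points $y\ge-d$ of the domain, and let $g=\Phi(y_0)^{1/a}$. Comparing with $y=d$ and using $\zeta\le a/4$ gives
$$Ag-y_0\ge A\Big(1-\frac\zeta a\Big)-d\ge\frac{5A}8.$$
Since $y_0\ge-A/8$, we have $g\ge1/2$. Since $g\le1$, we have $y_0\le3A/8$. In particular, $|y_0|\le\nu/4$. Let $\lambda=Ag/\omega\le\nu/4$.

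For each sample $Z_j$, the test flips a coin whose probability of heads is
$$\nu+\chi y_0+\lambda(Z_j-z^*).$$
This number is at least $3\nu/4-\nu/2>0$ and at most $5\nu/4+\nu B/4<1$. The test passes if $\chi\cdot(\text{number of heads}-K\nu)\ge0$ and one further independent coin, with bias $(2g)^{-a}\le1$, lands heads.

Unconditionally, the first $K$ coins are independent with bias $\nu+\chi(y_0+\lambda s)$. The test therefore passes with probability $2^{-a}\psi(s)$, where
$$\psi(s)=\frac{\Phi(y_0+\lambda s)}{\Phi(y_0)}.$$
The bias lies strictly between zero and one, so $\psi(s)>0$. This proves the first property.

If $y_0+\lambda s<-d$, then $\psi(s)\le(\zeta/2)/g^a\le\zeta$. Otherwise, the maximality of $y_0$ gives
$$A\,\Phi(y_0+\lambda s)^{1/a}\le Ag+\lambda s.$$
Dividing by $Ag$ yields $\psi(s)^{1/a}\le1+s/\omega$, which proves the second property. ∎

## B Proof of Lemma 13

Let $Q_k$ and $Q_{k-1}$ be the distributions of the entire play when $\rho_{i\ell}$ equals $\rho_k$ and $\rho_{k-1}$, respectively. In both, our buyer draws her message from $\sigma_k$, the other parameters are random, and we condition on $J=i$ in her stage.

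Call another bidder a *twin* if she belongs to population $i$ and has label $\ell$. By (6), a twin exists with probability at most $T/L\le\epsilon/2$. Let $\mathcal E$ be the event that there is no twin and our buyer does not receive $\ell$. Faithfulness gives $Q_k(\mathcal E)\le\epsilon$.

Condition on the other parameters and on the other bidders' valuations, and suppose there is no twin. By locality, all messages then have the same distribution under $Q_k$ and $Q_{k-1}$. Therefore
$$Q_{k-1}(\mathcal E)=\mathbb E_{Q_k}[R\,\mathbf 1_{\mathcal E}],$$
where $R$ is the likelihood ratio of the incumbents' valuations.

The ratio $R$ is a product of independent factors, one per stage. Write $\rho=\rho_k$. A stage's factor is $1$ if $J\ne i$. If $J=i$, it is $1-\Delta/\rho$ with probability $\rho$ and $1+\Delta/(1-\rho)$ with probability $1-\rho$.

Let $r=\ln(1/\epsilon)$. We have $\delta\le\rho\le1/2$ and $\Delta=O(\delta\epsilon)$, so $r\Delta/(1-\rho)\le1$ for small $\epsilon$. We use the inequality $(1+z)^r\le1+rz+r^2z^2$, which holds when $z\ge-1$ and $rz\le1$. It shows that, given $J=i$, the $r$th moment of a factor is at most
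$$1+\frac{r^2\Delta^2}{\rho(1-\rho)}\le1+\frac{2r^2\Delta^2}{\delta}.$$
The event $J=i$ is certain in our buyer's stage and has probability $1/n$ in each of the others. Thus
$$\mathbb E_{Q_k}[R^r]^{1/r}\le\exp\Big(\Big(1+\frac Tn\Big)\frac{2r\Delta^2}{\delta}\Big)=\exp\Big(O\Big(\Big(1+\frac Tn\Big)r\delta\epsilon^2\Big)\Big).$$
By (6), this is at most $2$ when $c$ and $\epsilon_0$ are small enough. Hölder's inequality now gives
$$Q_{k-1}(\mathcal E)\le2\,\epsilon^{1-1/r}=2e\epsilon.$$
Adding the probability of a twin, we obtain $\mathbb E_{\mu\sim\sigma_k}[Y_{k-1}(\mu)]\le2e\epsilon+\epsilon/2\le6\epsilon$. ∎

## C Proof of Theorem 15

Fix a population and either auditing mechanism. With finite type spaces, the messages form a compact set, and so do the distributions $D$ of the opponents' declarations. For each type, the utility, admission probability, and expected payment are continuous in the message and in $D$. The utility of the honest message is also continuous in $D$.

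For $v\ne0$, call a message *bad* against $D$ if any of the following holds:

- it does not declare $v$;
- its admission probability is at most $1-\epsilon/2$; or
- its expected payment is at most $(1-\epsilon/2)P(v)$.

The pairs consisting of a distribution and a message that is bad against it form a compact set. By Lemmas 7 and 9 and inequality (3), the honest message is never bad and is strictly better than every other message. Hence there is a number $h>0$ such that every bad message loses at least $h$ relative to the honest one, for all $v\ne0$ and all $D$.

By uniform continuity, some finite set of messages contains, for every $v\ne0$ and every $D$, a message that loses less than $h/2$. In both formats, the size of the bid is positive and strictly increasing in $\hat P$. We can therefore perturb the forecasts $\hat P$ so that these messages have distinct nonzero bids, while keeping the losses below $h$.

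The new mechanism reads each of these bids as the corresponding message and reads every other bid as abstention. In the all-pay format those other bids are still charged.

Against any stage-invariant strategies, no best response of a nonzero type is bad, and the zero type abstains. In every equilibrium, then, all declarations are true and population $i$ faces $F_{-i}$. Faithfulness follows as in the proof of Theorem 2.

For existence, let each type in population $i$ choose a best bid against $F_{-i}$ from the finite set together with the zero bid. These choices produce true declarations, so they form an equilibrium. ∎
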